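# Functional Regularization for Co-Training Linear Separators: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-training uses unlabeled examples with two views to reduce the need for labels. When the views are independent given the label, linear separators can be learned in polynomial time from one labeled example. Blum and Balcan asked in 2007 whether this assumption can be weakened. The best known answer, due to Blum and Mansour, allows $\lambda$-weak dependence, but requires a homogeneous separator, an inverse-polynomial margin and centered data. We show that the general problem has a computational threshold at $\lambda=p_{\max}$, the probability of the larger class. Above the threshold, we give a polynomial-time algorithm that uses one label and makes no geometric assumption. It learns a regularization function from unlabeled data and then prunes the hypothesis class by linear programming. Below the threshold, we prove a superpolynomial statistical query lower bound for every fixed class balance. Under a standard lattice assumption, we also show that no constant $\lambda<1$ allows efficient learning for all class balances. Both lower bounds persist if either the margin or the centering assumption is retained.

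## 1 Introduction

Many data sets describe each object twice, for instance by an image and its caption. If either view determines the label, then good classifiers for the two views must agree on unlabeled data. Co-training [7] uses this constraint in place of labels. Statistically, mild conditions make agreement so restrictive that one labeled example identifies the target. Computationally, one still has to find a nontrivial pair of classifiers that agree.

For linear separators, Balcan and Blum [2] do this in polynomial time when the views are independent given the label. Weakening that assumption was posed as an open problem at COLT 2007 [4]. Blum and Mansour [6] gave an algorithm under $\lambda$-weak dependence, where the views need only be conditionally independent with probability $\lambda$. Their separator must pass through the center of mass of the data and have an inverse-polynomial margin. Neither condition is needed under independence. This leaves the question: *"How much dependence between the views can efficient co-training tolerate for general linear separators?"*

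Our algorithm can be viewed as a form of functional regularization, introduced by Garg and Liang [15]. In their framework the hypothesis class is pruned by an auxiliary function that is itself learned, and the complexity of that function is paid for only in unlabeled data. Here such a function serves a computational purpose. We learn an auxiliary function much more complex than the target, after which pruning becomes a linear program.

Our contribution is to locate the threshold. Let $p_{\max}$ be the probability of the larger class.

- If $\lambda\ge p_{\max}+\kappa$, one label suffices in time polynomial in $1/\kappa$ and the usual parameters, for arbitrary separators and marginals (Theorem 1). For balanced classes, almost half of the examples may have arbitrarily coupled views.
- For every fixed class balance and every constant $\lambda<p_{\max}$, efficient statistical query learners cannot noticeably improve on a constant classifier, even with any polylogarithmic number of labels (Theorem 2).
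- If Continuous LWE is hard, then no constant $\lambda<1$ suffices for all class balances, even for arbitrary polynomial-time learners with nearly $\sqrt d$ labels in dimension $d$ (Theorem 3).

We first review related work and state the problem. We then present the algorithm and the theorems, followed by the two hard examples. The proofs are in the appendix.

## 2 Related Work

Blum and Mitchell [7] introduced co-training and analyzed it under conditional independence, starting from a weakly useful classifier. Abney [1] studied a relaxation of independence. Balcan, Blum and Yang [3] require only expansion, but assume an initial confident predictor and a class learnable from positive examples alone. The closest results to ours are those of [2, 6] described above. Theorem 1 extends the range of [2] from $\lambda=1$ to $\lambda>p_{\max}$ and removes the geometric assumptions of [6] in that range. Our lower bounds show that those assumptions cannot be removed for all $\lambda$.

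Garg and Liang [15] generalize the compatibility model of [2] to learnable regularization functions. They bound sample complexity and do not study running time. Our auxiliary task contrasts true pairs of views with independent pairs, as in the contrastive learning analyzed in [18].

Several ingredients come from earlier work. Expressing agreement through a bilinear form in the two views is not new; see [6]. Lemma 1 adapts the peeling method of Diakonikolas, Gouleakis and Tzamos [10] for Massart noise, together with outlier removal [5, 14]. That method leaves a constant error. Our swapping step turns its output into noise-free constraints, which give arbitrary accuracy.

The statistical query [16] lower bound uses the hidden-direction method of [13] and the periodic constructions and polynomial embedding of [11, 17]. The cryptographic bound uses Continuous LWE and its rejection sampler [9]; related reductions for Massart noise appear in [12]. Our labels are noiseless, so the difficulty has to be built into the coupling of the views.

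## 3 Problem Formulation

An example is a pair $x=(x_1,x_2)$ of views in $\mathcal X=\mathbb Z^d\cap[-2^b,2^b]^d$, drawn from a distribution $P$. Two unknown affine linear separators $c_1^*,c_2^*:\mathcal X\to\{\pm1\}$ satisfy $c_1^*(x_1)=c_2^*(x_2)$ almost surely. Their common value is the label $y$, and the error of a classifier is the probability that it differs from $y$.

Let $p_y$ be the class probabilities, with maximum $p_{\max}$ and minimum $p_{\min}$. Let $P_y$ be the law of $x$ given $y$, with marginals $P_{1,y}$ and $P_{2,y}$.

**Definition 1.** The distribution is *$\lambda$-weakly dependent* if $P_y\ge\lambda\,(P_{1,y}\times P_{2,y})$ as measures, for both labels $y$.

The case $\lambda=1$ is conditional independence. At the other extreme, if $x_2$ is a copy of $x_1$, every separator agrees with itself and agreement is uninformative. If $x_2$ is drawn afresh from the same class with probability $\lambda$ and is otherwise a copy, the distribution is $\lambda$-weakly dependent. Weak dependence is preserved when the views are passed independently through random maps, even maps that depend on $y$.

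Our lower bounds concern two restricted kinds of instance. In both, the views share one homogeneous separator with unit normal $\omega$.

- An instance has *polynomial margin* if $b=O(\log d)$ and $y\langle\omega,x_i\rangle$ is always at least $1/(2d^2)$ times the largest norm of a view in the support.
- An instance is *centered* if $b=O(d)$ and both views have mean zero.

A *statistical query learner* receives its labeled examples in full, and accesses unlabeled data through queries. A query is a $[-1,1]$-valued function of two independent unlabeled examples. The answer is its expectation, up to an additive tolerance.

## 4 Co-Training via Functional Regularization

Let $Q$ be the product of the two marginals of $P$. We can sample from $Q$ without labels by taking the views from different examples. Call a pair of views *concordant* if their labels agree, and *discordant* otherwise. Discordant pairs have probability zero under $P$, while a concordant pair with label $y$ has $P(x)\ge(\lambda/p_y)\,Q(x)$. Hence $\lambda\ge p_{\max}+\kappa$ implies

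$$P\ge(1+\kappa)\,Q\ \text{ on concordant pairs},\qquad \kappa\le p_{\min}\le\tfrac12,\qquad\lambda\ge\tfrac12. \tag{1}$$

So concordant pairs occur more often than chance, and discordant pairs never occur. Our regularization function $g:\mathcal X^2\to\{0,1\}$ is trained to flag some of the discordant pairs.

Append a constant coordinate to each view. A matrix $W\in\mathbb R^{(d+1)\times(d+1)}$ defines the representation $x_1\mapsto W^\top x_1$, and a second view acts as a linear predictor on it. Now take two examples $x,x'$. If $(x_1,x_2')$ is discordant, then so is the swapped pair $(x_1',x_2)$. This suggests the following loss.

**Definition 2.** The regularization loss of $W$ and $g$ is

$$L_r(W,g)=\mathbb E_{x,x'\sim P}\Big[\mathbf 1[x_1^\top Wx_2\le0]+g(x_1,x_2')\,\mathbf 1[x_1'^\top Wx_2\ge0]\Big].$$

The first term enforces agreement and has trivial minimizers. The learned second term excludes them.

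### 4.1 The Learning Algorithm

The first lemma learns the regularization function.

**Lemma 1.** *Suppose (1) holds. Given $\eta,\delta\in(0,1)$, an algorithm using unlabeled data and time $\mathrm{poly}(d,b,1/\kappa,1/\eta,\log(1/\delta))$ finds, with probability at least $1-\delta$, an efficiently computable $g$ with*
$$P(g=1)\le\eta,\qquad Q(g=1)\ge\kappa/3.$$

The second lemma shows that every representation surviving the pruning is useful. Given examples $a,a'$, define the *candidate*

$$c_1(x_1)=\operatorname{sign}(x_1^\top Wa_2),\qquad c_2(x_2)=-\operatorname{sign}(a_1'^\top Wx_2). \tag{2}$$

**Lemma 2.** *Suppose (1) holds, $P(g=1)\le\kappa/12$, $Q(g=1)\ge\kappa/3$ and $L_r(W,g)\le\xi$. There is a sign $\sigma$ such that, with probability at least $\kappa/8$ over independent $a,a'\sim P$, both $\sigma c_1$ and $\sigma c_2$ have error at most $16\xi/\kappa^2$.*

The third lemma lets us recognize a good candidate without labels. It is a version of the standard agreement argument in co-training (cf. [2, 6]).

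**Lemma 3.** *Suppose $P$ is $\lambda$-weakly dependent, $\lambda>0$, and classifiers $c_1,c_2$ of the two views satisfy $P(c_1\ne c_2)\le\tau$. Then some map $\pi:\{\pm1\}\to\{\pm1\}$ satisfies*
$$P(c_1\neq\pi(y))+P(c_2\ne\pi(y))\le2\tau/\lambda.$$
*If also $Q(c_1\ne c_2)>2\tau/\lambda$, then $\pi$ is not constant.*

**Algorithm.** For a large absolute constant $C$, set

$$\alpha=\frac{\min\{\epsilon,\delta,\kappa\}}{100},\quad \xi=\frac{\alpha\kappa^2}{16},\quad m=\Big\lceil\frac C\xi\Big(d^2\ln\frac1\xi+\ln\frac1\delta\Big)\Big\rceil,\quad \eta=\min\Big\{\frac\kappa{12},\frac\delta{6m}\Big\}.$$

1. Learn $g$ by Lemma 1, with failure probability $\delta/6$.
2. Draw $m$ fresh pairs of examples $(x,x')$. By linear programming, find $W$ such that each pair satisfies $x_1^\top Wx_2\ge1$, and also $x_1'^\top Wx_2\le-1$ whenever $g(x_1,x_2')=1$.
3. Draw $\lceil C\kappa^{-1}\ln(1/\delta)\rceil$ independent candidates of the form (2).
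4. For each candidate, estimate $P(c_1\ne c_2)$ and $Q(c_1\ne c_2)$ to within $\alpha$. Select one whose first estimate is at most $3\alpha$ and whose second is at least $\kappa-3\alpha$.
5. Draw one labeled example. If $c_1$ misclassifies it, negate both classifiers.

### 4.2 Complexity Analysis

**Above the Threshold, Arbitrary Marginals.** The algorithm gives the following guarantee.

**Theorem 1.** *Let $\kappa,\epsilon,\delta\in(0,1/2]$, and let $P$ be $\lambda$-weakly dependent with $\lambda\ge p_{\max}+\kappa$. The algorithm uses one labeled example and runs in time $\mathrm{poly}(d,b,1/\kappa,1/\epsilon,1/\delta)$. With probability at least $1-\delta$, it outputs a linear separator for each view with error at most $\epsilon$.*

The margin may be exponentially small, and the center of mass may lie anywhere. The $(1-\lambda)$-fraction of dependent examples places no limit on the accuracy.

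**Below the Threshold, Statistical Query Learners.** The next result matches Theorem 1 at every fixed class balance.

**Theorem 2.** *Fix $p\in(0,1/2]$ and $\lambda<1-p$. There is $c>0$ such that, for infinitely many $d$, there is a family of $\lambda$-weakly dependent instances with polynomial margin and $p_{\min}=p+o(1)$ with the following property. Suppose a statistical query learner uses at most $\exp(c\log^{1/5}d)$ labeled examples and at most $\exp(c\log^{6/5}d)$ queries of tolerance $\exp(-c\log^{6/5}d)$. Then, for some instance and some valid oracle, its output has error at least $p-o(1)$ with probability $1-o(1)$.*

The output may be any function of the two views. A constant classifier already has error $p+o(1)$.

**Below the Threshold, Arbitrary Efficient Learners.** Here we need a hardness assumption.

**Assumption 1 (Continuous LWE).** Let $w^*\in\mathbb R^n$ be uniform on the sphere of radius $\sqrt n$. Consider samples $(u,\langle w^*,u\rangle+e\bmod1)$ with $u\sim\mathcal N(0,I_n)$ and $e\sim\mathcal N(0,n^{-6})$. No polynomial-time algorithm distinguishes these, with constant advantage, from samples whose last entry is independent and uniform on $[0,1)$.

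By [9, Corollary 3.2], a distinguisher would give polynomial-time quantum algorithms for worst-case GapSVP and SIVP with approximation factor $\tilde O(n^4)$.

**Theorem 3.** *Fix $\lambda<1$ and $\rho\in(0,1/2)$. Under Assumption 1, no $\mathrm{poly}(d)$-time learner, given unlabeled samples and at most $d^{1/2-\rho}$ labeled examples, achieves error $d^{-\rho}$ with probability $2/3$ on all $\lambda$-weakly dependent instances with polynomial margin and $p_{\min}\ge10d^{-\rho}$.*

The learner may output any polynomial-time classifier. Both lower bounds keep the margin assumption of [6] and drop centering. One can also do the reverse.

**Corollary 4.** *Theorems 2 and 3 also hold with centered instances in place of instances with polynomial margin.*

### 4.3 Discussions

**Is the threshold statistical?** It is not. For any $\lambda>0$, one can search exhaustively for two separators that agree under $P$ and disagree under $Q$ with probability at least $p_{\min}/2$. By uniform convergence and Lemma 3, this needs $\mathrm{poly}(d,1/\lambda,1/p_{\min},1/\epsilon,1/\delta)$ unlabeled examples and one label. In particular, one label suffices information-theoretically on all our hard instances.

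**Why does a crude regularization function suffice?** The function $g$ may miss most discordant pairs, and those it flags may be atypical. We therefore train on the swapped pairs. By (1), their distribution dominates a fixed multiple of $Q$ on an entire product of opposite classes, whichever region $g$ has found.

**What is not covered?** We make no claim at $\lambda=p_{\max}$ exactly. The lower bound for fixed class balance is in the statistical query model. The lower bound for arbitrary efficient learners uses a class of inverse-polynomial probability.

## 5 Concrete Examples of Hard Instances

We construct both examples in $\mathbb R^N$, with labels given by the sign of a polynomial, and then embed them. Let $G$ denote the standard Gaussian measure in the relevant dimension.

**Lemma 4.** *Let $N\ge3$, and let $(u_1,u_2,y)$ be $\lambda$-weakly dependent with $u_i\in\mathbb R^N$ and $\|u_i\|\le N/2$. Let $q$ be a product of $\ell$ affine functions whose coefficient vectors have norm at most $N$. Suppose $y\,q(u)\ge1/2$ whenever $u$ is within distance $1/N$ of $u_1$ or $u_2$. Let $\bar u$ be the rounding of $u$ to $N^{-2}\mathbb Z^N$. Encoding each view by $\Phi(u)=(N^2(1,\bar u))^{\otimes\ell}$ gives a $\lambda$-weakly dependent instance with polynomial margin in dimension $d=(N+1)^\ell$.*

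### 5.1 An Example with Any Fixed Class Balance

**Building Blocks.** Let $n\to\infty$, $R=\lceil n^{2/3}\rceil$ and $N=2^{\lceil n^{1/6}\rceil}$. Fix three real smooth functions:

- $a\ge0$ has period 1 and mean 1, and is supported on $\mathbb Z+[-\frac18,\frac18]$;
- $H$ takes values in $[0,1]$, is supported on $[-1,1]$, and has $H(0)=1$;
- $V$ is a Schwartz function whose transform $\hat V(\xi)=\int V(t)e^{-2\pi i\xi t}dt$ equals 1 on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$.

Put $\bar a(t)=a(t+\frac12)$, $A(t)=H(t/R)\,a(t)$ and $v=V*A$.

**Data Distribution.** For a hidden unit vector $w$, let $t_i=\sqrt n\langle w,u_i\rangle$. The density of $(u_1,u_2)$ relative to $G$ is proportional to

$$\varphi(t_1,t_2)=\underbrace{p\,A(t_1)A(t_2)}_{y=+1}+\underbrace{\bar a(t_1)\bar a(t_2)\big(1-p\,v(t_1)v(t_2)\big)}_{y=-1}. \tag{3}$$

The positive class has independent views. In the negative class, the factor $1-p\,v(t_1)v(t_2)$ cancels the low frequencies of the positive class. It also lowers the weak dependence parameter, but only to $1-p-o(1)$.

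### 5.2 An Example from Continuous LWE

**Building Blocks.** Let $N=n^{\lceil4/\rho\rceil}$, $s=n^{-3}$, $L=10n+1$ and $M=(L^2+1)/2\in\mathbb Z$. For a hidden $w\in\mathbb R^N$ of norm $2\sqrt n$ and $c\in\mathbb R$, define the measure

$$\mu_c(du)=\exp\big(-(\langle w,u\rangle-c)^2/4s^2\big)\,G(du),$$

with total mass $|\mu_c|$. For an integer *level* $k$, let $\nu_k$ be $\mu_{k/M}$, normalized and conditioned on $|\langle w,u\rangle-k/M|\le1/(8M)$ and $\|u\|\le N/2$.

**Data Distribution.** Let $\pi_0$ and $\pi_1$ be distributions on pairs of levels $(k,k')$, each with weights proportional to $|\mu_{k/M}|\,|\mu_{k'/M}|$ on its support.

- The support of $\pi_0$ consists of all pairs with $|k|,|k'|\le2nM$ and neither level divisible by $M$.
- The support of $\pi_1$ consists of the pairs
$$(k,k')=\big((M-1)i-Lj,\ Li+(M-1)j\big),\qquad i,j\in\mathbb Z\cap[-n,n]. \tag{4}$$

Let $\beta=1/(8nM^2)$. Draw $(k,k')\sim(1-\beta)\pi_0+\beta\pi_1$, and then $(u_1,u_2)\sim\nu_k\times\nu_{k'}$. The label is positive exactly when $k=k'=0$.

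Since $(M-1)^2+L^2=M^2$, the map $(i,j)\mapsto(k,k')/M$ is a rotation. The positive class is thus a single point of a rotated lattice.

## 6 Conclusion

We have shown that a learned regularization function makes co-training of general linear separators efficient whenever the weak dependence parameter exceeds the larger class probability by an inverse polynomial. We have also given a matching statistical query lower bound and a lattice-based lower bound. Two questions remain for future work: a lattice-based lower bound for balanced classes, and the threshold for three or more views.

# Appendix

## A Proofs for the Learning Algorithm

Identify a pair of views with $z=x_1x_2^\top\in\mathbb Z^D$, where $D=(d+1)^2$. Since $\mathcal X$ is finite, the system $c_i^*(x)\langle w_i,x\rangle\ge1$ for $x\in\mathcal X$ is feasible. By Cramer's rule it has a solution with $\log\|w_i\|\le\mathrm{poly}(d,b)$.

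Put $W^*=w_1w_2^\top$. Then $\langle W^*,z\rangle\ge1$ on concordant pairs and $\langle W^*,z\rangle\le-1$ on discordant pairs. Fix a known $B\ge2$, with $\log B\le\mathrm{poly}(d,b)$, that bounds $\|W^*\|$ and every $\|z\|$.

### A.1 Proof of Lemma 1

Set
$$\nu=1+\kappa/2,\qquad r=\lceil2D\ln(2B^4)\rceil,\qquad\gamma=\frac{\kappa\eta}{20r},\qquad\zeta=\frac\gamma{30}.$$
We maintain a set $K$, initially containing all pairs. Each round either stops with $P(K)\le\eta$, or removes a set $S\subseteq K$ with

$$P(S)-\nu Q(S)\ge\gamma/2. \tag{5}$$

The removed sets are disjoint. So there are at most $2/\gamma$ of them, and their total $Q$-mass is at most $1/\nu$. At termination $Q(K)\ge1-1/\nu\ge\kappa/3$, and we return $g=\mathbf 1_K$. It remains to implement a round.

**Sampling.** Draw fresh samples from $P$ and $Q$, with empirical measures $\hat P$ and $\hat Q$. The sets $K\cap E\cap J$, with $E$ an ellipsoid and $J$ a halfspace, have VC dimension $O(D^2)$. By uniform convergence [19], polynomially many samples make both empirical measures accurate to within $\zeta$ on these sets and on $K$. This holds in all rounds with probability at least $1-\delta$. If $\hat P(K)\le\eta/2$, stop; then $P(K)\le\eta$.

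**Removing Outliers.** Otherwise let $Z$ be the multiset of $P$-samples in $K$, and let $m'$ be its initial size. Maintain
$$\Sigma=B^{-2}I+\frac1{m'}\sum_{z\in Z}zz^\top.$$
While some $z\in Z$ has $z^\top\Sigma^{-1}z>r$, delete it and update $\Sigma$. A deletion multiplies $\det\Sigma$ by $1-z^\top\Sigma^{-1}z/m'\le e^{-r/m'}$. The eigenvalues of $\Sigma$ stay in $[B^{-2},2B^2]$, so there are at most $(m'/r)D\ln(2B^4)\le m'/2$ deletions.

For the final $\Sigma$, let
$$E=\{z:z^\top\Sigma^{-1}z\le r\},\qquad W^\circ=\frac{W^*}{\sqrt{r\,\langle W^*,\Sigma W^*\rangle}}.$$
Then $Z\subseteq E$, and Cauchy–Schwarz gives $|\langle W^\circ,z\rangle|\le1$ on $E$.

The quantity $T=\frac1{m'}\sum_{z\in Z}\langle W^*,z\rangle^2$ is at least $1/2$. Hence $\langle W^*,\Sigma W^*\rangle\le1+T\le3T$. Every $P$-sample in $E$ has $\langle W^\circ,z\rangle\in(0,1]$, so

$$\mathbb E_{\hat P}\big[\mathbf 1_{K\cap E}\langle W^\circ,z\rangle\big]\ \ge\ \hat P(K)\,\frac1{m'}\sum_{z\in Z}\langle W^\circ,z\rangle^2\ \ge\ \frac\eta{6r}. \tag{6}$$

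**Finding the Set.** Maximize
$$F(W)=\mathbb E_{\hat P}\big[\mathbf 1_{K\cap E}\langle W,z\rangle\big]-\nu\,\mathbb E_{\hat Q}\big[\mathbf 1_{K\cap E}\max\{\langle W,z\rangle,0\}\big]$$
subject to $\langle W,z\rangle\le1$ for all sampled points in $K\cap E$. This is a linear program with value at most 1, and $W^\circ$ is feasible.

Let $S_\theta(W)=K\cap E\cap\{\langle W,z\rangle>\theta\}$. Every feasible $W$ satisfies

$$F(W)\le\int_0^1\big[\hat P(S_\theta(W))-\nu\hat Q(S_\theta(W))\big]\,d\theta, \tag{7}$$

with equality for $W^\circ$, which is positive on all $P$-samples.

For $\theta\ge0$, the set $S_\theta(W^\circ)$ contains only concordant pairs. By (1), its $\hat Q$-mass is at most $\hat P(S_\theta(W^\circ))/(1+\kappa)+2\zeta$. Since $1-\nu/(1+\kappa)\ge\kappa/3$, equation (6) gives
$$F(W^\circ)\ge\frac{\kappa\eta}{18r}-3\zeta\ge\gamma.$$

By (7), an optimal $W$ therefore has a threshold $\theta$ for which $S=S_\theta(W)$ satisfies $\hat P(S)-\nu\hat Q(S)\ge\gamma$. We find it by sorting the sample. Then $P(S)-\nu Q(S)\ge\gamma-3\zeta$, which gives (5). Each round computes with rational numbers of polynomial length and adds one ellipsoid and one halfspace to the description of $K$. ∎

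### A.2 Proof of Lemma 2

Let $B_{y,y'}$ be the set of pairs whose first view has label $y$ and whose second has label $y'$. By (1), the flagged concordant pairs have $Q$-mass at most $\kappa/12$. The flagged discordant pairs therefore have $Q$-mass at least $\kappa/4$. Choose $\sigma$ with
$$Q(\{g=1\}\cap B_{\sigma,-\sigma})\ge\kappa/8.$$

Call a pair in $B_{y,y'}$ *wrong* if $yy'\,x_1^\top Wx_2\le0$. Let $\xi_1$ and $\xi_2$ be the expectations of the two terms of $L_r$. By (1), the wrong concordant pairs have $Q$-mass at most $\xi_1$.

For $x\in B_{\sigma,\sigma}$ and $x'\in B_{-\sigma,-\sigma}$, equation (1) and the product form of $Q$ give
$$P(x)P(x')\ge Q(x_1,x_2)\,Q(x_1',x_2')=Q(x_1,x_2')\,Q(x_1',x_2).$$
Summing the second term of the loss over these $x,x'$ yields
$$\xi_2\ge\frac\kappa8\,Q(\text{wrong pairs in }B_{-\sigma,\sigma}).$$
So the wrong pairs outside $B_{\sigma,-\sigma}$ have $Q$-mass at most $\xi_1+8\xi_2/\kappa\le8\xi/\kappa$.

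Condition on $a$ having label $\sigma$. Then $(x_1,a_2)$ lies outside $B_{\sigma,-\sigma}$, and it is wrong whenever $\sigma c_1$ errs on $x_1$. The expected error of $\sigma c_1$ is thus at most $8\xi/(\kappa p_\sigma)\le8\xi/\kappa^2$. By Markov's inequality, the error is at most $16\xi/\kappa^2$ with conditional probability at least $1/2$.

The same argument applies to $\sigma c_2$ when $a'$ has label $-\sigma$. By independence, both events occur with probability at least $p_{\sigma}p_{-\sigma}/4\ge\kappa/8$. ∎

### A.3 Proof of Lemma 3

For each $y$, choose $\pi(y)$ so that $e_i=P_y(c_i\ne\pi(y))$ satisfy $e_1+e_2\le1$. Then $2e_1e_2\le(e_1+e_2)/2$, and weak dependence gives
$$P_y(c_1\ne c_2)\ge\lambda(e_1+e_2-2e_1e_2)\ge\tfrac\lambda2(e_1+e_2).$$
Averaging over $y$ proves the first claim. If $\pi$ is constant, a union bound gives $Q(c_1\ne c_2)\le2\tau/\lambda$, since $P$ and $Q$ have the same marginals. ∎

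### A.4 Proof of Theorem 1

Each of the following six statements fails with probability at most $\delta/6$, given that the earlier steps it uses have succeeded.

1. The function $g$ satisfies Lemma 1.
2. The linear program is feasible. Indeed, $W^*$ satisfies it unless some sampled $(x_1,x_2')$ is both flagged and concordant. Each such pair has law $Q$, so by (1) this has probability at most $m\eta$.
3. Every solution has $L_r(W,g)\le\xi$. For fixed $g$, the events in each term of the loss form a class of VC dimension at most $D$. By the $\epsilon$-net theorem [8], the sample hits every such event of probability greater than $\xi/2$.
4. Some candidate has both errors at most $\alpha$, up to a common sign. This follows from Lemma 2.
5. All estimates in step 4 are accurate, by Hoeffding's inequality.
6. The labeled example selects the correct sign, as we now check.

The targets disagree under $Q$ with probability $2p_{+1}p_{-1}\ge\kappa$. So the candidate in statement 4 has $P(c_1\ne c_2)\le2\alpha$ and $Q(c_1\ne c_2)\ge\kappa-2\alpha$, and it passes the test.

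Conversely, any candidate that passes has $P(c_1\ne c_2)\le4\alpha$ and $Q(c_1\ne c_2)\ge\kappa-4\alpha>16\alpha$. By Lemma 3 and $\lambda\ge1/2$, its errors are at most $16\alpha\le\min\{\epsilon,\delta/6\}$, up to a common sign. This proves statement 6 and the error bound. Every step takes polynomial time. ∎

## B Proofs for the Hard Instances

### B.1 Proof of Lemma 4

Rounding moves $u$ by at most $1/N$, and $\|(1,\bar u)\|\le N$. So $\Phi(u)$ is an integer vector of norm at most $N^{3\ell}\le d^3$. The tensor product of the coefficient vectors has norm at most $N^\ell$, and its inner product with $\Phi(u)$ is $N^{2\ell}q(\bar u)$. The normalized margin is therefore at least $1/(2N^{2\ell})\ge1/(2d^2)$. Weak dependence is preserved because $\Phi$ acts on each view separately. ∎

### B.2 Proof of Theorem 2

Implicit constants may depend on $p,a,H,V$, but not on $n$ or $w$.

**Validity of the Instance.** We have $V*a=1$, because $\hat V(0)=1$ and $\hat V$ vanishes at the other integers. Since $H$ is Lipschitz,
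$$v(t)-H(t/R)=\int V(r)\,a(t-r)\big[H((t-r)/R)-H(t/R)\big]\,dr=O(1/R)$$
uniformly in $t$. Thus $-o(1)\le v\le1+o(1)$, and $\varphi$ is bounded and nonnegative for large $n$.

For $t\sim\mathcal N(0,n)$, the Fourier series of $a$ gives $\mathbb Ea=1+o(1)$ and $\mathbb E\bar a=1+o(1)$. Since $R\gg\sqrt n$, both $H(t/R)$ and $v(t)$ tend to 1 in probability. Hence $\mathbb EA$ and $\mathbb E[v\bar a]$ are also $1+o(1)$. The two terms of (3) therefore have masses $p+o(1)$ and $1-p+o(1)$.

The positive class is a product distribution. In the negative class, each marginal has density $(1+o(1))\,\bar a\,(1-pv)/(1-p)$ relative to $G$. The error here is uniform because $1-pv\ge1/2-o(1)$. So the ratio of the joint density of this class to the product of its marginal densities is
$$(1+o(1))\,(1-p)\,\frac{1-p\,v(t_1)v(t_2)}{(1-p\,v(t_1))(1-p\,v(t_2))}.$$
For $v_1,v_2\in[0,1]$ we have $1-pv_1v_2\ge(1-pv_1)(1-pv_2)$. The ratio is thus at least $1-p-o(1)>\lambda$.

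With $t=\sqrt n\langle w,u\rangle$, let
$$q(u)=-\prod_{k=-R}^{R}\big(16(t-k)^2-1\big).$$
This is a product of $\ell=4R+2$ affine functions with coefficient norms at most $N$. Moving $u$ by $1/N$ changes $t$ by $o(1)$. Near a positive view, one of the displayed factors is at most $-3/4+o(1)$ and the others exceed 1. Near a negative view, all of them exceed 1. So $y\,q\ge1/2$ as Lemma 4 requires.

Replace any view of norm greater than $N/2$ by $0$ if it is positive, and by $w/(2\sqrt n)$ if it is negative. This preserves weak dependence and affects an example with probability $O(e^{-N})$. Lemma 4 now applies, with $\log d=\Theta(n^{5/6})$. The map $\Phi$ does not depend on $w$, so we regard queries and classifiers as bounded functions of the vectors $u_i$.

**Absence of Low Frequencies.** For $k\le4$, call $\psi:\mathbb R^k\to\mathbb R$ *high-pass* if $\psi(t)=\int e^{2\pi i\langle\xi,t\rangle}d\mu(\xi)$, where the complex measure $\mu$ has total variation $O(1)$ and is supported on $\|\xi\|_\infty\ge1/4$.

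The Fourier transforms of $a$, $\bar a$ and $H(\cdot/R)$ have total variation $O(1)$. This property is preserved by products and by convolution with $V$. The functions $a-1$ and $\bar a-1$ are high-pass. So is $A-v$, whose transform is $(1-\hat V)\hat A$. So is $v(\bar a-1)$, whose frequencies lie within $1/2$ of a nonzero integer.

It follows that $\Delta=A-v\bar a$ is high-pass, and hence so is
$$\varphi-1=(\bar a\otimes\bar a-1)+p\,\big(\Delta\otimes A+(v\bar a)\otimes\Delta\big).$$
Therefore the following two functions are high-pass:
$$\psi^{(1)}=\varphi\otimes\varphi-1,\qquad\psi^{(2)}=p\,(a\otimes a-1)-(1-p)(\bar a\otimes\bar a-1).$$

For high-pass $\psi$, write $\psi_w(u_1,\dots,u_k)=\psi(\sqrt n\langle w,u_1\rangle,\dots,\sqrt n\langle w,u_k\rangle)$. If $|\langle w,w'\rangle|\le1/2$ and $|\xi|\ge1/4$, then $\|\xi w+\xi'w'\|^2\ge3/64$ for every $\xi'$. The Gaussian characteristic function gives

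$$|\mathbb E_G\psi_w|=O(e^{-\pi^2n/8})=O(e^{-n}),\qquad|\mathbb E_G\psi_w\psi_{w'}|=O(e^{-3\pi^2n/32})=O(e^{-0.9n}). \tag{8}$$

**Counting Directions.** Choose a set $\mathcal W$ of $e^{\Omega(N)}$ unit vectors with pairwise inner products at most $1/2$ in absolute value. Normalized random sign vectors suffice, by Hoeffding's inequality. These vectors index our family.

Let $\tau=e^{-n/3}$ and $|f|\le1$. Suppose $j$ directions $w\in\mathcal W$ satisfy $|\mathbb E_Gf\psi_w|>\tau/2$. Summing these $\psi_w$ with suitable signs and applying Cauchy–Schwarz and (8) gives
$$(j\tau/2)^2\le O(j)+O(j^2e^{-0.9n}).$$
Hence $j=O(\tau^{-2})$.

**The Lower Bound.** Consider a learner with $m$ labeled examples and at most $e^n$ queries of tolerance at least $\tau$. Fix its random coins and its labeled sample. Run it with each query $f$ answered by $\mathbb E_Gf$, and let $h$ be its output.

Call $w$ *exposed* if some query has $|\mathbb E_Gf\psi^{(1)}_w|>\tau/2$, or if $|\mathbb E_Gh\psi^{(2)}_w|>\tau/2$. For large $n$, at most $e^{2n}$ directions are exposed. The exposed set depends only on the coins and the labeled sample.

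Suppose the true $w$ is not exposed. By (8), the normalizing constant of (3) is $1+O(e^{-n})$, so all the answers are valid. An oracle that answers $\mathbb E_Gf$ whenever this is valid therefore produces exactly this run. Moreover, the positive term of (3) minus the negative term is within $o(1)$ of $2p-1+\psi_w^{(2)}$ in $L^1(G)$. So $\mathbb E[yh]\le1-2p+o(1)$, and $h$ has error at least $p-o(1)$.

Finally, let $w$ be uniform in $\mathcal W$. Before the replacement of large views, a labeled example has density at most a constant $C_1$ relative to $G$ with an independent uniform label. Changing measure,
$$\Pr[w\text{ is exposed}]\le\frac{C_1^m\,e^{2n}}{|\mathcal W|}+O(me^{-N}).$$
This is $o(1)$ when $m\le c_1N$ for a small constant $c_1$. The theorem follows since $n=\Theta(\log^{6/5}d)$ and $\log N=\Theta(\log^{1/5}d)$. ∎

### B.3 Proof of Theorem 3

As usual for Continuous LWE, real arithmetic is carried out to polynomially many bits, with negligible statistical error.

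**Validity of the Instance.** In (4), we have $k\equiv-(i+Lj)$ and $k'\equiv Li-j$ modulo $M$. If $(i,j)\ne(0,0)$, both right-hand sides are nonzero and have absolute value at most $n(L+1)<M$. Also $|k|,|k'|\le2nM$. So every point in the support of $\pi_1$, except the origin, lies in the support of $\pi_0$. In particular, $k=0$ if and only if $k'=0$.

A Gaussian integral gives $|\mu_c|=|\mu_0|\exp(-c^2/(8n+4s^2))$ with $|\mu_0|=\Theta(s/\sqrt n)$. Comparing with an integral, the sums $\sum_{i\in\mathbb Z}|\mu_{c+i}|$ are $\Theta(s)$ and agree for all $c$ up to a factor $1+o(1)$. Restricting the levels as in Section 5.2 removes an $e^{-\Omega(n)}$ fraction of the weight. Consequently
$$\pi_1(0,0)=\Theta(1/n),\qquad\pi_1\le2M^2\pi_0\ \text{ away from the origin}.$$
The positive class thus has probability $p_+=\Theta(\beta/n)=\Theta(n^{-6})$, and its views are independent.

In the negative class, the levels have density in $[c,c(1+\frac1{2n})]$ relative to the product measure $\pi_0$, for some $c\le1$. Their marginal densities are at most $c(1+\frac1{2n})$. So the joint law is at least $(1+\frac1{2n})^{-2}\ge1-\frac1n$ times the product of its marginals. The instance is therefore $\lambda$-weakly dependent for large $n$.

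Take $q(u)=1-4M^2\langle w,u\rangle^2$. Within distance $1/N$ of a view of level $k$, we have $|M\langle w,u\rangle-k|\le1/4$. So $q\ge3/4$ there if $k=0$, and $q\le-5/4$ otherwise. The two affine factors of $q$ have coefficient norms at most $N$, and Lemma 4 applies with $d=(N+1)^2$. For large $n$,
$$d^{-\rho}\le n^{-8}\le p_+/10,\qquad m:=\lfloor d^{1/2-\rho}\rfloor\le(N+1)\,n^{-8}.$$

Suppose the learner exists. We use it to distinguish the *planted* case of Assumption 1, with secret $w^*$, from the *null* case.

**Simulating Labeled Data.** Choose $w_0\in\mathbb R^N$ uniformly with norm $2\sqrt n$, and generate $m$ labeled examples from its instance. Let $T$ be the span of their $2m$ views $u_j$ before encoding. Let $w_T$ be the projection of $w_0$ onto $T$.

We claim that $\|w_T\|\le1$ with probability $1-o(1)$. Under the normalized $\mu_c$ with $|c|\le2n$, the value $\langle w_0,u\rangle$ is Gaussian, with mean within $s^2$ of $c$ and variance at most $2s^2$. So the conditioning in $\nu_k$ removes mass $e^{-\Omega(n)}$.

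Up to this error, the components of the $u_j$ orthogonal to $w_0$ are independent standard Gaussians. Their matrix has least singular value at least $\sqrt N/2$ with probability $1-o(1)$ [19]. Any unit vector $\sum_j\theta_ju_j$ then has $\|\theta\|\le2/\sqrt N$. Since $|\langle w_0,u_j\rangle|\le3n$, its inner product with $w_0$ is at most $6n\sqrt{2m/N}=o(1)$. This proves the claim. If $\|w_T\|>1$, we answer "null".

Choose a uniformly random orthonormal frame of $n+1$ vectors in $T^\perp$. Write the first $n$ as the columns of $U$ and the last as $e_0$. Define
$$w=w_T+\sqrt{3n-\|w_T\|^2}\;e_0+Uw^*.$$
The likelihood of the labeled examples depends on $w_0$ only through $w_T$. Given the examples and $w_T$, both $w_0-w_T$ and $w-w_T$ are therefore uniform on the same sphere in $T^\perp$. Thus, up to the $o(1)$ event above, $w$ and the labeled examples have the joint law of a uniform secret and $m$ independent examples from its instance.

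The reduction knows $U$ and $w-Uw^*$. Given a challenge sample $(u^*,z^*)$, draw a standard Gaussian $u^\perp$ orthogonal to the columns of $U$, and form
$$u=Uu^*+u^\perp,\qquad z=z^*+\langle w-Uw^*,u^\perp\rangle\bmod1.$$
Then $u\sim G$. In the planted case $z=\langle w,u\rangle+e\bmod1$. In the null case $z$ is uniform and independent of $u$.

**Simulating Unlabeled Data.** For a phase $c$, accept $u$ with probability
$$\tfrac12\sum_{i\in\mathbb Z}\exp\big(-(z-c-i)^2/2s^2\big).$$
In the planted case, integrating over $e$ shows that the accepted measure is $2^{-3/2}\sum_i\mu_{c+i}$. In the null case it is proportional to $G$. In both cases the acceptance probability is $\Theta(s)$. We define two samplers.

- $S_0$ returns two independently accepted vectors, using a fresh uniform phase in $\{1/M,\dots,(M-1)/M\}$ for each trial.
- $S_1$ accepts two vectors $u,u'$ with phase 0, and returns $\frac1M\big((M-1)u-Lu',\ Lu+(M-1)u'\big)$.

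The map in $S_1$ is a rotation. It preserves $G$ and distances between pairs of inner products with $w$. It therefore sends $\mu_i\times\mu_j$ to $\mu_{k/M}\times\mu_{k'/M}$, with $(k,k')$ as in (4).

In the planted case, $S_0$ and $S_1$ are thus within total variation $e^{-\Omega(n)}$ of the components of the instance given by $\pi_0$ and $\pi_1$. In the null case, both have law $G$.

**Distinguishing.** Run the learner, within its time bound, on the encoded labeled examples and on encoded unlabeled examples from $(1-\beta)S_0+\beta S_1$. For its output $h$, let
$$\Gamma=\Pr_{S_1}[h=1]-\Pr_{S_0}[h=1].$$
In the null case $\Gamma=0$. In the planted case, $h$ has error at most $p_+/10$ with probability at least $2/3-o(1)$. All positive examples come from $\pi_1$, so on this event
$$\Gamma\ge\frac{0.9\,p_+}\beta-\frac{p_+}{10(1-\beta)}-e^{-\Omega(n)}=\Omega(1/n).$$
Estimating $\Gamma$ from fresh samples distinguishes the two cases with constant advantage in polynomial time. This contradicts Assumption 1. ∎

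### B.4 Proof of Corollary 4

Take either hard instance, with unit normal $\omega$. Let $\bar x_i$ be the mean of view $i$, and put
$$\theta=2^{-d},\qquad T_i=\frac{\|\bar x_i\|}\theta+d,\qquad e_{i,y}=-\frac{1-\theta}\theta\,\bar x_i+\frac{y\,T_i}{p_y}\,\omega.$$
Independently for each view, with probability $\theta$, replace it by an unbiased random rounding of $e_{i,y}$ to $\mathbb Z^d$.

We have $y\langle\omega,e_{i,y}\rangle\ge d$, and rounding moves a point by at most $\sqrt d$. So the labels, the class probabilities and weak dependence are preserved. The new mean of view $i$ is
$$(1-\theta)\,\bar x_i+\theta\sum_yp_y\,e_{i,y}=0,$$
and all coordinates have $O(d)$ bits. The new instance is therefore centered.

It is within total variation $2^{1-d}$ of the old instance. This changes query values by $o(\tau)$ and success probabilities by $o(1)$, so both proofs apply. ∎
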